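\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}\def\TT{\mathbb T}\def\HH{\mathcal H}\def\PP{\mathcal P}
\def\EE{\mathcal E}\def\QQ{\mathcal Q}\def\cR{\mathcal R}\def\cT{\mathcal T}\def\cN{\mathcal N}
\def\xx{\mathbf x}\def\zz{\mathbf z}\def\one{\mathbf 1}
\newcommand{\la}{\lambda}\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Err}{Err}\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Pen}{Pen}
\allowdisplaybreaks
\begin{document}
\title{Manifold regularization saves two dimensions\\ and aggregation saves the rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many labels are saved by manifold regularization, that is, by least squares with a kernel penalty and a graph Laplacian penalty. The target is a Lipschitz function on an unknown manifold of dimension $d\ge2$ whose sheets may come within distance $\tau$ of each other. To reach a fixed accuracy, every supervised algorithm needs of order $\tau^{-d}$ labels. We prove that $\tau^{-(d-2)}$ labels suffice for manifold regularization, up to logarithms, and that no choice of radial kernel and regularization parameters lowers this exponent, even with infinitely many unlabeled points. We then show that aggregation removes the barrier. The linear functional strategy, applied to $\lfloor(d+6)/4\rfloor$ Nystr\"om approximants, attains the minimax rate $m^{-2/(d+2)}$ in the number $m$ of labels, with a constant independent of $\tau$. At fixed accuracy both upper bounds use about $\tau^{-d}$ unlabeled points and Nystr\"om centres, and we prove that both numbers are necessary.
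\end{abstract}
{\bf Keywords:} Manifold regularization; Multi-penalty regularization; Nystr\"om type subsampling; Label complexity; Linear functional strategy.\\
{\bf Mathematics Subject Classification 2020:} 68Q32, 62G08.

\section{Introduction}
Manifold regularization, due to Belkin, Niyogi and Sindhwani \cite{BNS}, adds to kernel ridge regression a graph Laplacian penalty computed from unlabeled data. Its purpose is to learn from fewer labels. Rastogi and Sampath \cite{RS} combined it with Nystr\"om subsampling \cite{Rudi} and with aggregation by the linear functional strategy \cite{KPT}, and obtained optimal rates under a source condition. Their additional penalties are so small that they act as a perturbation, and the rates are those of kernel ridge regression. This leaves open what the graph penalty gains, and whether aggregation does more than select a good approximant.

On a fixed manifold, unlabeled data do not improve the exponent of the minimax rate \cite{LW}; see \cite{Mey} for a related negative result. A gain is possible when the labeled points are too few to resolve the geometry \cite{SNZ}. Niyogi \cite{Niyogi} demonstrated this for a learner who knows a closed curve carrying the data, and Moscovich et al.\ \cite{MJN} showed that geodesic nearest neighbours perform as if the manifold were known. For Laplacian penalties there is an obstacle: in dimension $d\ge2$, with no kernel penalty, the minimizer degenerates to a constant with spikes at the labels \cite{NSZ,CST}. The kernel penalty makes the problem well posed. However, a kernel that can separate two nearby sheets of the manifold may also be able to form spikes.

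In this work, we quantify this conflict in terms of the separation $\tau$ of the sheets. For $d\ge2$ and a small fixed accuracy, and up to powers of $\log(1/\tau)$, the results are the following.
\begin{itemize}
\item Manifold regularization learns from $\tau^{-(d-2)}$ noisy labels, with or without subsampling (Theorem \ref{upper}). Every supervised algorithm needs $\tau^{-d}$ (Theorem \ref{all}).
\item The exponent $d-2$ is exact. With fewer labels, one noise-free distribution defeats every radial kernel, every choice of parameters and every placement of the labels (Theorem \ref{barrier}).
\item A linear combination of $\lfloor(d+6)/4\rfloor$ solutions of the same scheme attains the minimax rate, with no dependence on $\tau$ and no logarithmic loss (Theorem \ref{aggregate}). For $d\ge3$, aggregation therefore succeeds where selection among all the solutions fails.
\item The number of Nystr\"om centres required is $\tau^{-d}$ (Proposition \ref{kernel} and Theorem \ref{centres}). In the regime where labels are saved, the centres must outnumber the labels.
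\end{itemize}

Section 2 sets up the scheme and the class of distributions, and compares our results with the closest earlier ones. Section 3 contains the upper and lower convergence rates. Section 4 treats aggregation.

\section{Semi-supervised learning via manifold regularization}
Let $(x_i,y_i)$, $1\le i\le n$, be independent samples from a probability measure $\rho$ on $\RR^D\times\RR$, $D\ge2$. All inputs are observed, but only the first $m$ outputs. We write $f_\rho(x)=E(y|x)$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $\|f\|_n^2=\frac1n\sum_{i\le n}f(x_i)^2$. The seminorm $\|\cdot\|_m$ is defined in the same way. We measure the error on new points and on the sample together:
$$\Err(f)=\|f-f_\rho\|_\rho^2+\|f-f_\rho\|_n^2 .$$

\begin{definition}
A {\bf radial kernel} is a function $K(x,x')=\int_{[0,\infty)}e^{-t|x-x'|^2/2}\,\omega(dt)$, where $\omega$ is a finite positive measure not concentrated at $0$.
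\end{definition}
The Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels of every width are of this form. Let $\HH$ be the RKHS of $K$ and $K_x=K(\cdot,x)$. For a set $\xx_s$ of $s$ inputs, called centres, let $\HH^{\xx_s}$ be the span of $\{K_x:x\in\xx_s\}$ and $P_{\xx_s}$ the orthogonal projection onto it. The energy of the neighbourhood graph of radius $\ep$ is
$$\EE_n(f)=\frac1{n^2\ep^{d+2}}\sum_{i,j:\,|x_i-x_j|\le\ep}(f(x_i)-f(x_j))^2 .$$
For $\la_0>0$ and $\la_1,\la_2\ge0$ we consider the multi-penalty scheme
\begin{equation}\label{scheme}
f^s_{\zz,\la}=\mathop{\arg\min}_{f\in\HH^{\xx_s}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\la_0\|f\|_\HH^2+\la_1\EE_n(f)+\la_2\|f\|_n^2\Big\}.
\end{equation}
If all $n$ inputs are centres, this is the minimizer over $\HH$, denoted $f_{\zz,\la}$. If also $\la_2=0$, it is the algorithm of \cite{BNS}. The last penalty adds a multiple of the identity to the graph Laplacian, as the scheme of \cite{RS} allows. We use it in Section 4, and the lower bounds cover it.

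Fix a compact connected Riemannian manifold $M$ without boundary, with dimension $d$, distance $d_M$ and normalized volume $\nu$. Fix also $A\ge1$.

\begin{assumption}{\bf (Manifold condition)}\label{class}
For $0<\tau\le1$, the class $\PP_\tau$ consists of the measures $\rho$ under which $x=\Phi(u)$, where
\begin{enumerate}
\item[(i)] $\Phi:M\to\RR^D$ satisfies $A^{-1}\min\{d_M(u,v),\tau\}\le|\Phi(u)-\Phi(v)|\le A\,d_M(u,v)$;
\item[(ii)] $u$ has a density between $A^{-1}$ and $A$ with respect to $\nu$;
\item[(iii)] $f_\rho\circ\Phi$ is $A$-Lipschitz, $|f_\rho|\le1$ and $\mathrm{Var}(y|x)\le1$.
\end{enumerate}
\end{assumption}
The map $\Phi$ is unknown to the learner. An isometric embedding of reach at least $\tau$ satisfies (i) with $A=2$ \cite[Proposition 6.3]{NSW}. The classes grow as $\tau$ decreases. We identify $u$ with $\Phi(u)$ when convenient. The letters $c,C$ denote positive constants that depend only on $M,A,D$, and we put
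$$L=\log(e/\tau),\qquad\Lambda=L^D .$$

All upper bounds use the following choices:
\begin{equation}\label{choice}
\ep=\frac{\tau}{4A},\qquad K(x,x')=e^{-|x-x'|^2/(2h^2)},\quad h=\frac{\ep}{2\sqrt L},\qquad\gamma=\frac{\tau^d}{\Lambda}.
\end{equation}
As in \cite{KPT,RS}, the centres are subject only to a condition on their approximation power. They may be any function of the unordered set of inputs such that
\begin{equation}\label{sub}
\max_{i\le n}\|(I-P_{\xx_s})K_{x_i}\|_\HH^2\le\gamma\tau^2 .
\end{equation}
In particular, $s=n$ is allowed.

\begin{table}[h!]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
&Scheme&Labels sufficient&Labels necessary\\ \hline
Rastogi, Sampath \cite{RS}&Multi-penalty, Nystr\"om&as kernel ridge&--\\ \hline
Cabannes et al.\ \cite{Cab}&Kernel Laplacian, filtered&no gain proved&--\\ \hline
Calder et al.\ \cite{CST}&Graph only, no noise&$\max\{\tau^{-d},n\tau^2\}$&$n\tau^2$\\ \hline
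Moscovich et al.\ \cite{MJN}&Geodesic neighbours&$O(1)$&--\\ \hline
Theorem \ref{all}&Any supervised&--&$\tau^{-d}$\\ \hline
Theorems \ref{upper}, \ref{barrier}&Scheme (\ref{scheme})&$\tau^{-(d-2)}$&$\tau^{-(d-2)}$\\ \hline
Theorem \ref{aggregate}&Scheme (\ref{scheme}), aggregated&$O(1)$&--\\ \hline
\end{tabular}
\caption{Labels for a fixed accuracy, $d\ge2$, up to logarithms. The results of \cite{CST} concern Euclidean domains and are read here with $\ep\asymp\tau$.}\label{table}
\end{table}

Table \ref{table} lists the closest results. Calder et al.\ \cite{CST} found the threshold $m/n\asymp\ep^2$ for harmonic extension on a graph. Putting $n\approx\ep^{-d}$ in it suggests the exponent $d-2$. But their consistency theorem for random labels requires $m\ep^d\gg\log n$, where the labeled points already resolve the geometry, and their threshold grows with $n$. Our bounds include the kernel penalty and are uniform in large $n$. Green et al.\ \cite{GBT} analysed the graph penalty alone when all points are labeled. Their eigenvalue and variance bounds are the model for Proposition \ref{dimension}(i). Cabannes et al.\ \cite{Cab} estimate the covariance operator from unlabeled data and apply spectral filters. They note that their rates do not improve on kernel ridge regression. The rate in Theorem \ref{aggregate} is known to be attainable by a different method \cite{MJN}. What is new is that the scheme (\ref{scheme}) cannot attain it for $d\ge3$, while a combination of a bounded number of its solutions does.

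\section{Convergence issues}
We need two known concentration inequalities. The first is Theorem 2.2 of \cite{Tropp}, and the second follows from Proposition 8 of \cite{Rudi}.

\begin{proposition}\label{conc}
(i) Let $Z_1,\dots,Z_n$ be nonnegative quadratic forms and $\cT$ a positive definite form on a space of dimension $N$. Suppose $Z_i\le b\cT$ and $\frac1n\sum_iZ_i\ge a\cT$. The average of $m$ forms drawn uniformly without replacement is at least $\frac a2\cT$ with probability at least $1-Ne^{-am/(8b)}$.

(ii) Let $K(x,x)\le1$, $0<t,\eta\le1$ and $n\ge Ct^{-1}\log\frac4{t\eta}$. With confidence $1-\eta$, every $f\in\HH$ satisfies $\|f\|_\rho^2\le2\|f\|_n^2+t\|f\|_\HH^2$.
\end{proposition}

We also use dyadic cubes \cite[Theorem 11]{Christ}. There are $\theta\in(0,1)$, $C_0\ge1$ and finite partitions $\QQ_0,\QQ_1,\dots$ of $M$, up to null sets, each refining the previous one, such that every $Q\in\QQ_j$ has diameter at most $C_0\theta^j$ and contains a ball of radius $c\theta^j$. For $0<\ep\le1$, let $J$ be the least index with $C_0\theta^J\le\ep/(3A)$. Thus $\theta^J\asymp\ep$.

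We call the sample {\it $\ep$-regular} if every $Q\in\QQ_J$ contains between $n\rho_X(Q)/2$ and $2n\rho_X(Q)$ inputs. By the Chernoff bound, this fails with probability at most $C\ep^{-d}e^{-cn\ep^d}$. An $\ep$-regular sample is regular for every larger radius, and has at most $Cnr^d$ points in any geodesic ball of radius $r\ge\ep$. For $j\le J$, let $\Pi_jf$ be the step function whose value on $Q\in\QQ_j$ is the mean of $f$ over the inputs in $Q$. The $\Pi_j$ are nested orthogonal projections for $\|\cdot\|_n$.

The following Poincar\'e inequality is of a standard type; the use of the geodesic flow is as in \cite{BIK}.

\begin{proposition}\label{poincare}
Let $0<\ep\le1$ and let the sample be $\ep$-regular. Then $\|f-\Pi_jf\|_n^2\le C\theta^{2j}\EE_n(f)$ for every $f$ and $0\le j\le J$.
\end{proposition}
\begin{proof}
Let $\ep'\asymp\ep$ be the smaller of $\ep/(3A)$ and half the injectivity radius. If $Q,Q'\in\QQ_J$ are equal or within distance $\ep'$, each input in $Q$ is joined by an edge to each input in $Q'$. Each cube holds $\asymp n\ep^d$ inputs. Put $w=\Pi_Jf$ and
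$$F(r)=\iint_{d_M(u,v)\le r}(w(u)-w(v))^2\,d\nu\,d\nu .$$
Jensen's inequality gives $\|f-w\|_n^2\le C\ep^2\EE_n(f)$ and $F(\ep')\le C\ep^{d+2}\EE_n(f)$.

Let $G(t)$ be the integral of $(w(\exp_u(t\mathbf v))-w(u))^2$ over the unit tangent bundle. The geodesic flow preserves the Liouville measure, so the triangle inequality gives $G(Nt)\le N^2G(t)$ for integers $N\ge1$. In polar coordinates, $F(r)\le C\int_0^rt^{d-1}G(t)\,dt$ for every $r$, and the reverse inequality holds, up to a constant, for $r=\ep'$. With $r=C_0\theta^j$ and $N=\lceil r/\ep'\rceil$ we get
$$F(r)\le CN^{d}\int_0^{\ep'}t^{d-1}G(Nt)\,dt\le CN^{d+2}F(\ep')\le C\theta^{j(d+2)}\EE_n(f).$$
The squared $L^2(\nu)$-distance from $w$ to the step functions of level $j$ is at most $C\theta^{-jd}F(r)$. On step functions of level $J$, the norm of $L^2(\nu)$ is equivalent to $\|\cdot\|_n$. The claim follows.
\end{proof}

\subsection{Upper convergence rates}
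In this subsection we assume (\ref{choice}) and write
$$\cR(f)=\EE_n(f)+\gamma\|f\|_\HH^2,\qquad\xi=\gamma\tau^2/4 .$$
The selection rule in part (ii) below is that of Engel et al.\ \cite{EMM}.

\begin{proposition}\label{kernel}
Let $\rho\in\PP_\tau$.
\begin{enumerate}
\item[(i)] For each $Q\in\QQ_J$ there is a subspace $V_Q\subset\HH$ of dimension at most $C\Lambda$ with $\mathrm{dist}(K_x,V_Q)\le\xi$ for all $x\in Q$.
\item[(ii)] Go through the inputs in lexicographic order, and make $x$ a centre if the squared distance from $K_x$ to the span of the earlier centres exceeds $\gamma\tau^2$. Then (\ref{sub}) holds and $s\le C\Lambda\tau^{-d}$.
\item[(iii)] There is $g\in\HH$ with $\gamma\|g\|_\HH^2\le C$ and $|g-f_\rho|\le C\tau$ on $\Phi(M)$. If the sample is $\ep$-regular and (\ref{sub}) holds, then $g_s=P_{\xx_s}g$ satisfies $\max_i|g_s(x_i)-f_\rho(x_i)|\le C\tau$ and $\cR(g_s)\le C$.
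\end{enumerate}
\end{proposition}
\begin{proof}
(i) Fix $a\in\Phi(Q)$. The functions $(\alpha!)^{-1/2}((x-a)/h)^\alpha e^{-|x-a|^2/(2h^2)}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\HH$ \cite{SHS}. Let $V_Q$ be spanned by those with $|\alpha|\le p$. For $x\in Q$ we have $t=|x-a|^2/h^2\le4L$ and
$$\mathrm{dist}(K_x,V_Q)^2=e^{-t}\sum_{k>p}t^k/k!\le e^{(e-1)t-p}.$$
Since $\log(1/\xi)\le CL$, it suffices to take $p=\lceil CL\rceil$.

(ii) Condition (\ref{sub}) holds by construction. Let $N=\dim V_Q$ and suppose that $Q$ contains $2N$ centres. By the selection rule, their Gram determinant exceeds $(\gamma\tau^2)^{2N}=(4\xi)^{2N}$. The $N$ largest eigenvalues of the Gram matrix sum to at most $2N$, and by (i) the other $N$ sum to at most $2N\xi^2$. So the determinant is at most $(2\xi)^{2N}$, a contradiction. Finally, there are at most $C\tau^{-d}$ cubes.

(iii) Let $U$ be the $\ep$-neighbourhood of $\Phi(M)$ in $\RR^D$. Its volume is at most $C\ep^{D-d}$. Let $\mathrm{pr}(z)$ be a measurably chosen point of $\Phi(M)$ nearest to $z$, and put
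$$g=(2\pi h^2)^{-D/2}\int_Uf_\rho(\mathrm{pr}(z))K_z\,dz .$$
Then $\|g\|_\HH^2\le(2\pi h^2)^{-D/2}\mathrm{vol}(U)\le C/\gamma$. If $x\in\Phi(M)$ and $|z-x|\le\ep$, then $|\mathrm{pr}(z)-x|\le2\ep$, so $d_M(\mathrm{pr}(z),x)\le\tau/2$ by Assumption \ref{class}(i). For a standard normal vector $Z$ in $\RR^D$, it follows that
$$|g(x)-f_\rho(x)|\le A\tau/2+2\,\mathrm{Prob}\{|Z|^2>4L\}\le A\tau/2+2^{1+D/2}e^{-L}\le C\tau .$$
By (\ref{sub}), $|g(x_i)-g_s(x_i)|=|\langle g,(I-P_{\xx_s})K_{x_i}\rangle_\HH|\le C\tau$. Every edge has geodesic length at most $A\ep$. Hence $g_s$ varies by at most $C\tau$ along an edge, and all degrees are at most $Cn\ep^d$. This gives $\EE_n(g_s)\le C$.
\end{proof}

Let $\tau^4\le\alpha\le1$ and $n\ge CL/(\alpha\gamma)$. Apply Proposition \ref{conc}(ii), with $t=\alpha\gamma$, to the functions $f-g$. With probability at least $1-\tau^2/4$, the sample is $\ep$-regular and
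\begin{equation}\label{transfer}
\Err(f)\le C\left(\|f-g_s\|_n^2+\alpha\cR(f-g_s)+\alpha+\tau^2\right)\quad\text{for all }f\in\HH .
\end{equation}
This event depends only on the unordered set of inputs. We condition on that set. The labeled inputs then form a uniformly random subset of size $m$.

For $\tau^2\le\mu\le1$, equip $\HH^{\xx_s}$ with the inner product $\langle\cdot,\cdot\rangle_\mu$ given by $\|f\|_\mu^2=\mu\cR(f)$. Let $k_i$ represent evaluation at $x_i$ in this inner product, and put
$$\Sigma=\frac1n\sum_{i\le n}k_i\otimes k_i,\qquad\Sigma_m=\frac1m\sum_{i\le m}k_i\otimes k_i,\qquad\cT(f)=\|f\|_n^2+\|f\|_\mu^2 .$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$. The sums $\cN_p=\sum_k\min\{1,\sigma_k\}^p$ are effective dimensions that take both penalties into account.

\begin{proposition}\label{dimension}
Let the sample be $\ep$-regular and $\tau^2\le\mu\le1$.
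\begin{enumerate}
\item[(i)] For every integer $p\ge1$, $\cN_p\le C_p(\mu^{-d/2}+\Lambda\tau^{2p-d}\mu^{-p})$.
\item[(ii)] Let $B=\mu^{-d/2}+\Lambda\tau^{2-d}\mu^{-1}$ and $m\ge CLB$. Then $\Sigma+I\preceq C(\Sigma_m+I)$ with conditional probability at least $1-\tau^2/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The null space of $\Pi_j$ has codimension at most $C\theta^{-jd}$. Proposition \ref{poincare} and the min-max principle give
$$\mu\sigma_k\le C\max\{k^{-2/d},\tau^2\}\quad\text{for }k>|\QQ_0| .$$
Let $\HH_0$ consist of the $f\in\HH^{\xx_s}$ that are $\HH$-orthogonal to every $V_Q$. Its codimension $N_0$ is at most $C\Lambda\tau^{-d}$, and
\begin{equation}\label{tail}
f(x_i)^2\le\xi^2\|f\|_\HH^2\le(\tau^2/\mu)\|f\|_\mu^2\quad\text{for }f\in\HH_0,\ i\le n .
\end{equation}
So the compression of $\Sigma$ to $\HH_0$ has trace at most $\tau^2/\mu$, and interlacing gives $\sum_{k>N_0}\sigma_k\le\tau^2/\mu$. Therefore
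$$\cN_p\le C_p\Big(\mu^{-d/2}+\mu^{-p}\sum_{\mu^{-d/2}<k\le\tau^{-d}}k^{-2p/d}+(N_0+1)(\tau^2/\mu)^p\Big).$$
The middle term is at most $C_p\mu^{-d/2}$ if $2p>d$, and at most $C_pL\tau^{2p-d}\mu^{-p}$ otherwise.

(ii) Choose $j_0\le J$ with $\theta^{j_0}\asymp\sqrt\mu$. A step function $w$ of level $j\le J$ satisfies $\|w\|_\infty\le C\theta^{-jd/2}\|w\|_n$. We apply this to $\Pi_{j_0}f$ and to the differences $\Pi_{j+1}f-\Pi_jf$. With Proposition \ref{poincare} we get
$$\|\Pi_Jf\|_\infty\le C\mu^{-d/4}\|f\|_n+C\EE_n(f)^{1/2}\sum_{j=j_0}^{J-1}\theta^{j(1-d/2)} .$$
The square of the sum is $O(\sqrt\mu)$ for $d=1$, $O(L^2)$ for $d=2$ and $O(\tau^{2-d})$ for $d\ge3$. In each case $\|\Pi_Jf\|_\infty^2\le CB\,\cT(f)$.

Since $\Phi$ need not be smooth, we control $f-\Pi_Jf$ only at half of the inputs. Fix $Q\in\QQ_J$. Let $W_Q$ be spanned by the restrictions of $V_Q$ and of the constants to the inputs in $Q$. Let $(w_a)$ be an orthonormal basis of $W_Q$ for the uniform probability on these inputs. Call $x_i\in Q$ {\it good} if $\sum_aw_a(x_i)^2\le2\dim W_Q$. By Markov's inequality, at least half of the inputs in $Q$ are good. At a good input, $w(x_i)^2$ is at most $2\dim W_Q$ times the mean of $w^2$, for every $w\in W_Q$. On the inputs in $Q$, the function $f-\Pi_Jf$ is uniformly within $\xi\|f\|_\HH$ of such a $w$. So at good inputs
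$$(f-\Pi_Jf)(x_i)^2\le C\Lambda\left(\tau^{-d}\|f-\Pi_Jf\|_n^2+\xi^2\|f\|_\HH^2\right)\le C\Lambda\tau^{2-d}\cR(f).$$

Let $\chi$ be the indicator of the good inputs. We have shown that the forms $Z_i(f)=\chi(x_i)f(x_i)^2+\|f\|_\mu^2$ satisfy $Z_i\le CB\,\cT$. Moreover, $\|\Pi_Jf\|_n\le\sqrt2\|\chi\Pi_Jf\|_n$, so
$$\|f\|_n\le\sqrt2\|\chi f\|_n+3\|f-\Pi_Jf\|_n\le\sqrt2\|\chi f\|_n+C\|f\|_\mu .$$
Hence $\frac1n\sum_iZ_i\ge c\,\cT$. Apply Proposition \ref{conc}(i) on the $\langle\cdot,\cdot\rangle_\mu$-orthogonal complement of $\HH_0$. With probability at least $1-N_0e^{-cm/B}\ge1-\tau^2/4$, we have $\|f\|_n\le C(\|f\|_m+\|f\|_\mu)$ on that space. By (\ref{tail}), the $\HH_0$-component of any $f\in\HH^{\xx_s}$ is at most $\|f\|_\mu$ in modulus at every input. So the inequality extends to $\HH^{\xx_s}$.
\end{proof}

We can now bound the error of manifold regularization. Put
$$\Theta(m,\tau)=m^{-\frac2{d+2}}+\frac1{m\tau^{d-2}}+\Big(\frac1{m\tau^{d-4}}\Big)^{1/3}.$$

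\begin{theorem}\label{upper}
There are constants $C_1,C$ with the following property. Let $\rho\in\PP_\tau$, assume (\ref{choice}) and (\ref{sub}), and let
$$\max\{\tau^2,\ C_1L^{D+1}\Theta(m,\tau)\}\le\mu\le1,\qquad n\ge C_1L^{D+1}\tau^{-d}\mu^{-2}.$$
For $\la=(\mu\gamma,\mu,0)$ there is an event $\Omega$ of probability at least $1-\tau^2/2$ such that
$$E\left[1_\Omega\Err(f^s_{\zz,\la})\right]\le C\mu .$$
\end{theorem}
\begin{proof}
For large $C_1$, the hypotheses of Proposition \ref{dimension}(ii) and of (\ref{transfer}) with $\alpha=\mu^2$ are satisfied. Let $\Omega$ be the intersection of the two events. It depends only on the inputs. We have $f^s_{\zz,\la}=\bar f+\zeta$, where $\bar f$ is the solution for the labels $f_\rho(x_i)$ and
$$\zeta=(\Sigma_m+I)^{-1}\frac1m\sum_{i\le m}(y_i-f_\rho(x_i))k_i .$$
Comparing $\bar f$ with $g_s$ in (\ref{scheme}) gives $\|\bar f-f_\rho\|_m^2+\|\bar f\|_\mu^2\le C\mu$. Hence $\|\bar f-g_s\|_m^2+\|\bar f-g_s\|_\mu^2\le C\mu$, and on $\Omega$ we get $\cT(\bar f-g_s)\le C\mu$.

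Given the ordered inputs, $\zeta$ is centred, with covariance at most $W/m$, where $W=\Sigma_m(\Sigma_m+I)^{-2}$. Since $W\preceq I$ has rank at most $m$, the conditional mean of $\alpha\cR(\zeta)=\mu\|\zeta\|_\mu^2$ is at most $\mu$. The conditional mean of $\|\zeta\|_n^2$ is at most $\Tr(\Sigma W)/m$.

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ carries the eigenvalues greater than $1$. On $\Omega$ we have both $W\preceq(\Sigma_m+I)^{-1}\preceq C(\Sigma+I)^{-1}$ and $W\preceq\Sigma_m$. Thus
$$\Tr(\Sigma W)\le C\,\mathrm{rank}\,\Sigma'+\Tr(\Sigma''\Sigma_m).$$
The mean of $\Sigma_m$ over the choice of the labeled subset is $\Sigma$, so the right side has mean at most $C\cN_2$. By Proposition \ref{dimension}(i),
$$E[1_\Omega\|\zeta\|_n^2]\le\frac Cm\left(\mu^{-d/2}+\Lambda\tau^{4-d}\mu^{-2}\right)\le C\mu .$$
Inserting these bounds in (\ref{transfer}) completes the proof.
\end{proof}

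For a fixed accuracy and $\tau\to0$, the theorem requires $\tau^{-(d-2)}L^{O(1)}$ labels if $d\ge3$, and $L^{O(1)}$ labels if $d\le2$.

\subsection{Lower convergence rates}
In this subsection $M=\TT^d=(\RR/2\pi\mathbb Z)^d$, $D\ge4d$, $A$ is sufficiently large in terms of $d$, and $\tau\le1/3$. Let $q$ be the largest odd integer not exceeding $1/\tau$. Then $q\ge3$ and $q\ge1/(3\tau)$.

We begin with the benchmark for all algorithms. Hiding the geometry below the sampling scale is the idea of \cite{SNZ,Niyogi}.

\begin{theorem}\label{all}
Every estimator $f_\zz$ based on $n$ samples, labeled or not, satisfies
$$\sup_{\rho\in\PP_\tau}E\|f_\zz-f_\rho\|_\rho^2\ge2^{-d-1}\exp(-Cn\tau^d).$$
So a supervised algorithm needs of order $\tau^{-d}$ labels, and a semi-supervised one needs of order $\tau^{-d}$ points in total.
\end{theorem}
\begin{proof}
Cut $\TT^d$ into $(2q)^d$ cubes of side $\pi/q$. The shift $u\mapsto u'=u+(\pi,0,\dots,0)$ groups them in pairs. The core of a pair is the union of the two concentric cubes of half the side. For the $j$-th pair choose a smooth $\chi_j$, invariant under the shift, supported in the pair, equal to $1$ on its core, and with $|\nabla\chi_j|\le Cq$. For bits $\beta=(\beta_j)$ put
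$$\Phi_\beta(u)=\Big(e^{2iu_1},e^{iu_2},\dots,e^{iu_d},\ q^{-1}\exp\big(iu_1+i\pi\textstyle\sum_j\beta_j\chi_j(u)\big)\Big)\in\mathbb C^{d+1}.$$
Its Lipschitz constant $C_d$ depends only on $d$. If $|\Phi_\beta(u)-\Phi_\beta(v)|=\eta$, then $v$ is within $2\eta$ of $u$ or of $u'$. In the second case $2/q=|\Phi_\beta(u)-\Phi_\beta(u')|\le(1+2C_d)\eta$. So Assumption \ref{class} holds with $u$ uniform and $y=\cos u_1$.

Draw the bits independently and uniformly. With probability $(1-2(2q)^{-d})^n$ no sample falls in the $j$-th pair, and then the data do not depend on $\beta_j$. For $u$ in the core, changing $\beta_j$ exchanges $\Phi_\beta(u)$ and $\Phi_\beta(u')$. This preserves the distribution of the inputs on the image of the core and changes the sign of $f_\rho$ there. The error on this set, averaged over $\beta_j$, is therefore at least the integral of $\cos^2u_1$ over the core. These integrals sum to $2^{-d-1}$.
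\end{proof}

The remaining lower bounds use one input distribution. Let $u$ be uniform on $\TT^d$ and
\begin{equation}\label{helix}
\Phi(u)=(\phi(u_1),\dots,\phi(u_d)),\qquad\phi(v)=(e^{2iv},q^{-1}e^{iqv}).
\end{equation}
Here $|\phi'|=\sqrt5$ and $|\phi(v)-\phi(0)|^2=4\sin^2v+4q^{-2}\sin^2(qv/2)$. For $0\le v\le\pi-1/q$, the first term is at least $\min\{v,1/q\}^2$. For $\pi-1/q\le v\le\pi$, the second is at least $q^{-2}$, because $q$ is odd. Hence $|\Phi(u)-\Phi(v)|\ge\min\{d_M(u,v),1/q\}$. For $k\in\mathbb Z^d\setminus\{0\}$, the noise-free labels
$$y=|k|_\infty^{-1}\cos(k\cdot u)$$
thus define a measure $\rho_k\in\PP_\tau$. We write $\one=(1,\dots,1)$ and
$$S=\{k\in\mathbb Z^d:\text{ all coordinates of }k\text{ are odd and }|k|_\infty\le q\}.$$

On this manifold a radial kernel depends only on $u-v$. Let $\widehat K(k)$ be its Fourier coefficients, and $\widehat f(k)$ those of $f\circ\Phi$. By the usual description of a restricted RKHS, $\sum_k|\widehat f(k)|^2/\widehat K(k)\le\|f\|_\HH^2$. Every real trigonometric polynomial extends to an element of $\HH$ for which equality holds, and we always use this extension.

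The next proposition is the reason for the choice (\ref{helix}). No radial kernel can favour the frequency $\one$ over the other frequencies in $S$ by more than a constant factor.

\begin{proposition}\label{flat}
For every radial kernel, all $\widehat K(k)$ are positive, and $\widehat K(k)\ge2^{-d}\widehat K(\one)$ for $k\in S$.
\end{proposition}
\begin{proof}
For $t>0$,
$$e^{-t|\phi(v)-\phi(0)|^2/2}=e^{-t(1-\cos2v)}e^{-tq^{-2}(1-\cos qv)}=\sum_{a,b\in\mathbb Z}p_ap'_b\,e^{i(2a+qb)v}.$$
Here $p_a=e^{-t}I_{|a|}(t)$, with $I_a$ the modified Bessel function, and $p'_b$ is the same with $t/q^2$ in place of $t$. These sequences are positive and even, and they decrease in the modulus of the index. Let $\kappa(j)=\kappa(-j)>0$ be the coefficient of $e^{ijv}$. For odd $j$ with $1\le j\le q$, and with sums over odd $b\ge1$,
$$\kappa(j)\ge\sum_bp'_b\,p_{(qb-j)/2}\ge\frac12\sum_bp'_b\left(p_{(qb-1)/2}+p_{(qb+1)/2}\right)=\frac12\kappa(1).$$
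Multiply over the $d$ coordinates and integrate against $\omega$. An atom of $\omega$ at $0$ affects only $\widehat K(0)$.
\end{proof}

The frequencies in $S$ suffice to form spikes at arbitrary points. The following statement is dual to the known pointwise bounds for sparse exponential sums; see \cite{Erd}.

\begin{proposition}\label{spike}
Let $k\in S$ with $|k|_\infty\le q/2$. For any $N$ points of $\TT^d$ there is a trigonometric polynomial $g$, with frequencies in $S$, that equals $e^{ik\cdot u}$ at these points and satisfies $\|g\|_\rho^2\le N(4/q)^d$.
\end{proposition}
\begin{proof}
Let $\Gamma=\{0,2,\dots,2\lfloor q/4\rfloor\}^d$, so that $|\Gamma|\ge(q/4)^d$. Consider the span of the orthonormal functions $e_b(u)=e^{ib\cdot u}$, $b\in\Gamma$. In it, let $P$ be the orthogonal projection whose null space consists of the functions vanishing at the $N$ points. Then $\sum_b\|Pe_b\|_\rho^2=\Tr P\le N$. So $\|Pe_b\|_\rho^2\le N/|\Gamma|$ for some $b$. Since $Pe_b$ agrees with $e_b$ at the points, $g=e_{k-b}\,Pe_b$ has the required properties.
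\end{proof}

We prove the barrier for $f_{\zz,\la}$ in two settings.
\begin{enumerate}
\item[(F)] {\it Finite sample.} The radius is any $\ep\le\tau/2$ for which the sample is $\ep$-regular. With probability at least $1-1/n$, this includes all $\ep$ with $C(\log n/n)^{1/d}\le\ep\le\tau/2$.
\item[(I)] {\it Infinitely many unlabeled points.} The minimum in (\ref{scheme}) is taken over $\HH$, and $\|\cdot\|_n$ is replaced by $\|\cdot\|_\rho$ in (\ref{scheme}) and in $\Err$. The energy $\EE_n(f)$ is replaced by $\int|\nabla(f\circ\Phi)|^2d\nu$, or by $\iint w(|x-x'|)(f(x)-f(x'))^2d\rho_Xd\rho_X$ with any bounded measurable weight $w\ge0$.
\end{enumerate}

\begin{theorem}\label{barrier}
There are $c_1,c>0$ such that the following holds in both settings, for every radial kernel, every $\la$ and every position of the $m$ labeled inputs on the manifold (\ref{helix}).
\begin{enumerate}
\item[(i)] If $m\le c_1\tau^{-(d-2)}$, then $\Err(f_{\zz,\la})\ge c$ under $\rho_\one$.
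\item[(ii)] If $m\le c_1\tau^{-d}$, there is a frequency $k$, not depending on the sample, such that under $\rho_k$
$$\Err(f_{\zz,\la})\ge c\min\Big\{1,\frac1{m\tau^{d-2}}\Big\}.$$
\end{enumerate}
In (i) the distribution is fixed, so the kernel, the graph and the parameters may be tuned with knowledge of the data and of $f_\rho$.
\end{theorem}
\begin{proof}
We choose a large constant $C_2$ and then a small $c_1\le1/C_2$. Let $r$ be the least positive odd integer with $r^2\ge C_2m\tau^{d-2}$. Since $1\le m\le c_1\tau^{-d}$, we have $r\tau\le2c_1^{1/d}+\sqrt{C_2c_1}$, which is as small as we wish. In case (i), $r=1$. We shall find $k\in S$ with $|k|_\infty\le r$ and $\Err(f_{\zz,\la})\ge cr^{-2}$ under $\rho_k$, where $k=\one$ if $r=1$. This proves both parts.

Write $f=f_{\zz,\la}$, and $\Pen$ for the sum of the three penalties. Take the real part of the polynomial of Proposition \ref{spike} and divide by $|k|_\infty$. The result $g$ has frequencies in $S$ and fits the labels of $\rho_k$ exactly. Hence
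\begin{equation}\label{compare}
\Pen(f)\le\Pen(g),\qquad\|g\|_\rho^2\le Cm\tau^d|k|_\infty^{-2}.
\end{equation}

{\it Setting (I).} The energy equals $\sum_k\psi(k)|\widehat f(k)|^2$, where
$$\psi(k)=|k|^2\quad\text{or}\quad\psi(k)=\int|e^{ik\cdot u}-1|^2\,w(|\Phi(u)-\Phi(0)|)\,d\nu(u).$$
Because $w\ge0$, the function $\sqrt\psi$ is subadditive. It is also invariant under sign changes of the coordinates. Let $k^*$ maximize $\psi$ over $\{k\in S:|k|_\infty\le r\}$, with $k^*=\one$ if $r=1$. Let $N\le3q/r$ be the least odd integer with $Nr\ge q$. Each element of $S$ is a sum of $N$ elements of $S$ of sup norm at most $r$. So $\psi\le N^2\psi(k^*)$ on $S$. By Proposition \ref{flat}, the function $\Psi(k)=\la_0/\widehat K(k)+\la_1\psi(k)+\la_2$ satisfies
\begin{equation}\label{symbol}
\max_S\Psi\le2^d\Psi(\one)+9(q/r)^2\Psi(k^*).
\end{equation}
Take $k=\one$ if the first term is the larger one, and $k=k^*$ otherwise. From $\Psi(k)|\widehat f(k)|^2\le\Pen(f)\le\|g\|_\rho^2\max_S\Psi$ we get
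$$|k|_\infty^2|\widehat f(k)|^2\le C\max\{m\tau^d,\ m\tau^{d-2}r^{-2}\}\le C/C_2\le1/16 .$$
Since $\widehat{f_\rho}(k)=1/(2|k|_\infty)$, it follows that $\|f-f_\rho\|_\rho\ge1/(4r)$.

{\it Setting (F).} Cut $\TT^d$ into $q^d$ equal cubes $U$, and let $U^+$ be the concentric cube of twice the side. For a polynomial $p$ with frequencies in $S$, the Sobolev embedding on each $U^+$ and Parseval's identity give
$$q^{-d}\sum_U\sup_{U^+}|p|^2\le C\sum_{|\alpha|\le d}q^{-2|\alpha|}\|\partial^\alpha p\|_\rho^2\le C\|p\|_\rho^2 .$$
Each $U$ holds at most $Cnq^{-d}$ inputs. Edges have geodesic length at most $\ep$, and degrees are at most $Cn\ep^d$. Applying the last display to $g$ and to its partial derivatives, we obtain $\|g\|_n^2\le C\|g\|_\rho^2$ and $\EE_n(g)\le Cq^2\|g\|_\rho^2$. With (\ref{compare}) and Proposition \ref{flat},
\begin{equation}\label{three}
\Pen(f)\le Cm\tau^d|k|_\infty^{-2}\max\{\la_0/\widehat K(\one),\ \la_2,\ \la_1q^2\}.
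\end{equation}

Next let $a\in\{1,r\}$ and $F_a(u)=a^{-1}\cos(a\one\cdot u)$, and define $j\le J$ by $\theta^{j+1}<1/a\le\theta^j$. Each cube of $\QQ_j$ contains a ball of radius $c/a$ that fills a fixed fraction of it. On such a ball the variance of $aF_a$ is bounded below, uniformly in the centre. So $F_a$ has $L^2(\nu)$-distance at least $c/a$ from the step functions of level $j$. Also, $F_a$ is uniformly within $C\tau$ of a step function of level $J$, and on those functions $\|\cdot\|_n$ and $\|\cdot\|_\rho$ are equivalent. As $r\tau$ is small,
\begin{equation}\label{osc}
\|F_a\|_n\ge\|F_a-\Pi_jF_a\|_n\ge c/a .
\end{equation}

We distinguish cases according to the largest entry in (\ref{three}).
\begin{itemize}
\item If it is the first, take $k=\one$. Then $|\widehat f(\one)|^2\le Cc_1$, while $\widehat{f_\rho}(\one)=1/2$.
\item If it is the second, take $k=\one$. Then $\|f\|_n^2\le Cc_1$, while $\|f_\rho\|_n\ge c$ by (\ref{osc}).
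\item If it is the third, take $k=r\one$. Then $\EE_n(f)\le Cm\tau^{d-2}r^{-2}\le C/C_2$. Proposition \ref{poincare} gives $\|f-\Pi_jf\|_n^2\le Cr^{-2}/C_2$. By (\ref{osc}), $\|f-f_\rho\|_n\ge\|(I-\Pi_j)(f-F_r)\|_n\ge c/(2r)$.
\end{itemize}
In each case $\Err(f)\ge cr^{-2}$.
\end{proof}

The same two propositions bound the number of centres from below.

\begin{theorem}\label{centres}
Under $\rho_\one$, for every radial kernel, every set $\xx_s$ of $s$ points on the manifold and every $f\in\HH^{\xx_s}$,
$$\|f-f_\rho\|_\rho^2\ge\tfrac12-s(48\tau)^d .$$
\end{theorem}
\begin{proof}
We have $\widehat f(k)=\widehat K(k)\widehat a(k)$, where $a$ is a signed measure on the centres. Let $g$ be given by Proposition \ref{spike} for the centres and the frequency $\one$. Then $\widehat a(\one)=\int\bar g\,da=\sum_{k\in S}\overline{\widehat g(k)}\,\widehat a(k)$. By Proposition \ref{flat} and the Cauchy--Schwarz inequality, $|\widehat f(\one)|\le2^d\|g\|_\rho\|f\|_\rho$. Hence
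$$\|f-f_\rho\|_\rho^2=\|f\|_\rho^2-2\,\mathrm{Re}\,\widehat f(\one)+\tfrac12\ge\tfrac12-4^d\|g\|_\rho^2\ge\tfrac12-s(16/q)^d.\qedhere$$
\end{proof}

\begin{remark}\label{sharp}
Even for a known input distribution, no estimator has worst-case error of smaller order than $m^{-2/(d+2)}$ \cite[Theorem 3.2]{Gyorfi}. If $\tau\ge m^{-1/(d+2)}$, Theorem \ref{upper} attains this rate up to logarithms, on replacing $\tau$ by $m^{-1/(d+2)}$. For smaller $\tau$, the second term of $\Theta$ is either matched by Theorem \ref{barrier}(ii) or dominated by the first. The third term is dominated by the others if $d\le4$ or $m\le\tau^{1-d}$. In these cases the worst-case rate of manifold regularization under the best a priori tuning is, up to logarithms,
$$\min\{1,\ m^{-2/(d+2)}+m^{-1}\tau^{2-d}\}.$$
We have not shown that the third term is necessary in the remaining cases. Note also that Theorem \ref{barrier} concerns the scheme without subsampling, and that in setting (F) it bounds the sum of the two errors in $\Err$.
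\end{remark}

\section{An aggregation approach beyond the barrier}
By Theorem \ref{barrier}(i), no rule that selects one of the solutions $f_{\zz,\la}$ can save more than two dimensions. Rescaling a solution does not remove the dependence on $\tau$ either, if $d\ge5$. Indeed, in setting (I) the normal equations give $\widehat{f_{\zz,\la}}(k)=\widehat a(k)/\Psi(k)$, with a measure $a$ on the labeled inputs. The proof of Theorem \ref{centres}, with (\ref{symbol}) for $r=1$ in place of Proposition \ref{flat}, shows that every multiple of $f_{\zz,\la}$ has squared error at least $\frac12-Cm\tau^{d-4}$ under $\rho_\one$. In a linear combination, however, the spikes of different solutions can cancel.

Let $m=2m'$ be even, assume (\ref{choice}) and (\ref{sub}), and put
$$l=\Big\lfloor\frac{d+6}4\Big\rfloor,\qquad\mu=m^{-2/(d+2)},\qquad t=(\mu\gamma)^{-3}.$$
For $1\le j\le l$, let $f_j$ be the Nystr\"om approximant (\ref{scheme}) computed from the first $m'$ labels with $\la=t\,(j\mu\gamma,\,j\mu,\,1)$. Following the linear functional strategy \cite{KPT,RS}, we define
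$$f_\zz=\sum_{j=1}^l\bar c_jf_j,\qquad\bar c=\bar H^\dagger\bar h,\qquad\bar H_{jk}=\cT(f_j,f_k),\qquad\bar h_j=\frac1{m'}\sum_{i=m'+1}^my_if_j(x_i).$$
Here $\cT(\cdot,\cdot)$ is the bilinear form of $\cT(f)=\|f\|_n^2+\mu\cR(f)$. This differs from \cite{RS} in two ways: $\bar h$ uses held-out labels, and the empirical Gram matrix is stabilized by $\mu\cR$.

\begin{theorem}\label{aggregate}
There are constants $C_1,C$, independent of $\tau$, with the following property. Let $\rho\in\PP_\tau$, $\tau\le m^{-1/d}$ and $n\ge C_1L^{D+1}\tau^{-d}m^{2/(d+2)}$. Then there is an event $\Omega$ of probability at least $1-\tau^2/4$ such that
$$E\left[1_\Omega\Err(f_\zz)\right]\le Cm^{-2/(d+2)}.$$
If $f_\zz$ is truncated to $[-1,1]$, the bound holds without $1_\Omega$.
\end{theorem}
\begin{proof}
Note that $\tau^2\le\mu$. Let $\Omega$ be the event (\ref{transfer}) with $\alpha=\mu$, and condition on an unordered set of inputs in $\Omega$. It suffices to prove $E\,\cT(f_\zz-g_s)\le C\mu$. The statement on truncation then follows, since truncation does not increase the error and $\mathrm{Prob}(\Omega^c)\le\mu$.

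We use one sampling inequality twice. Let $\mathcal I$ be a uniformly random subset of size $m'$ of a fixed set of $n'$ inputs, and let $v_i$ be fixed vectors in a Hilbert space. The noise and the sampling without replacement each contribute at most half of the bound
\begin{equation}\label{variance}
E\Big\|\frac1{m'}\sum_{i\in\mathcal I}y_iv_i-\frac1{n'}\sum_if_\rho(x_i)v_i\Big\|^2\le\frac2{m'n'}\sum_i\|v_i\|^2 .
\end{equation}

{\it Step 1: a filter.} Let $b=\frac1{m'}\sum_{i\le m'}y_ik_i$ and
$$\varphi(\sigma)=\frac{\sigma^{l-1}}{(\sigma+1)\cdots(\sigma+l)}=\sum_{j=1}^l\frac{a_j}{\sigma+j},$$
where the $a_j$ depend only on $l$. For $\sigma\ge0$,
\begin{equation}\label{filter}
\sigma(\sigma+1)\varphi(\sigma)^2\le\min\{1,\sigma\}^{2l-1},\quad(\sigma+1)\varphi(\sigma)\le1,\quad0\le1-\sigma\varphi(\sigma)\le\frac{l^2}{\sigma+1}.
\end{equation}
Recall that $\cT(f)=\langle f,(\Sigma+I)f\rangle_\mu$. By (\ref{variance}) and the first inequality in (\ref{filter}),
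$$E\,\cT(\varphi(\Sigma)(b-Eb))\le\frac2{m'}\Tr\left(\Sigma(\Sigma+I)\varphi(\Sigma)^2\right)\le\frac{2\cN_{2l-1}}{m'}.$$
For $p=2l-1$ we have $2p-d\ge1$. Also $\tau/\sqrt\mu\le\tau^{2/(d+2)}$, because $m\le\tau^{-d}$. Proposition \ref{dimension}(i) gives
$$\cN_p\le C\mu^{-d/2}\left(1+\Lambda(\tau/\sqrt\mu)^{2p-d}\right)\le C\mu^{-d/2}=Cm\mu .$$

For the mean, write $Eb=\Sigma g_s+e$ with $e=\frac1n\sum_i(f_\rho-g_s)(x_i)k_i$. By Proposition \ref{kernel}(iii), $|\langle e,v\rangle_\mu|\le C\tau\,\cT(v)^{1/2}$ for all $v$, that is, $\langle e,(\Sigma+I)^{-1}e\rangle_\mu\le C\tau^2$. The last two inequalities in (\ref{filter}) give
$$\cT(\varphi(\Sigma)e)\le C\tau^2,\qquad\cT(\varphi(\Sigma)\Sigma g_s-g_s)\le l^4\|g_s\|_\mu^2\le C\mu .$$
Hence $E\,\cT(\varphi(\Sigma)b-g_s)\le C\mu$.

{\it Step 2: the approximants realize the filter.} The normal equations give $tf_j=(\Sigma+jI+t^{-1}\Sigma_{m'})^{-1}b$. Since $K(x,x)=1$, we have $\|k_i\|_\mu^2\le(\mu\gamma)^{-1}$, and the same bound holds for $\|\Sigma\|$ and $\|\Sigma_{m'}\|$. Put $\bar y=\frac1{m'}\sum_{i\le m'}|y_i|$, so that $E\bar y^2\le2$. By the resolvent identity,
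$$\cT\left(tf_j-(\Sigma+jI)^{-1}b\right)\le\|\Sigma+I\|\,t^{-2}\|\Sigma_{m'}\|^2\|b\|_\mu^2\le2t^{-2}(\mu\gamma)^{-4}\bar y^2\le2\mu\bar y^2 .$$
So $f^*=t\sum_ja_jf_j$ lies in $V=\mathrm{span}\{f_1,\dots,f_l\}$ and satisfies $E\,\cT(f^*-g_s)\le C\mu$.

{\it Step 3: estimating the coefficients.} Condition also on the first $m'$ labeled pairs, which fixes $V$ and $f^*$. In $(V,\cT)$, the function $f_\zz$ represents the functional $\ell(v)=\frac1{m'}\sum_{m'<i\le m}y_iv(x_i)$. Taking suprema over $v\in V$ with $\cT(v)\le1$, we get
\begin{align*}
\cT(f_\zz-f^*)^{1/2}&=\sup_v|\ell(v)-\cT(f^*,v)|\\
&\le\sup_v|\ell(v)-E\ell(v)|+\sup_v|E\ell(v)-\langle f_\rho,v\rangle_n|+\|f_\rho-f^*\|_n+\|f^*\|_\mu .
\end{align*}
The held-out inputs are a uniformly random subset of the remaining $n'=n-m'\ge n/2$ inputs. Applying (\ref{variance}) to a $\cT$-orthonormal basis of $V$ shows that the first term has mean square at most $4l/m'$. Next, $E\ell(v)=\langle wf_\rho,v\rangle_n$, where $w$ equals $n/n'$ on the remaining inputs and $0$ on the others. So the square of the second term is at most $\|w-1\|_n^2=m'/n'\le m/n\le\mu$. The last two terms have mean square at most $C\mu$, by Step 2 and Proposition \ref{kernel}(iii). Therefore $E\,\cT(f_\zz-f^*)\le C\mu$, and the proof is complete.
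\end{proof}

\begin{remark}
The condition $\tau\le m^{-1/d}$ is no restriction, since $\tau$ may always be decreased. By Remark \ref{sharp}, the rate is minimax optimal. At a fixed accuracy, Theorems \ref{upper} and \ref{aggregate} use $\tau^{-d}L^{O(1)}$ unlabeled points and, with the rule of Proposition \ref{kernel}(ii), $O(\tau^{-d}L^D)$ centres. By Theorems \ref{all} and \ref{centres}, neither power of $\tau$ can be lowered. The powers of $L$ depend on the ambient dimension, and the parameter choices use $d$, $A$ and a lower bound on $\tau$.
\end{remark}

\begin{remark}
As $t\to\infty$, $tf_j$ tends to a graph version of the Tikhonov estimator of \cite{Cab}, in which labels act as sources, as they do in Poisson learning \cite{Poisson}. Linear combinations of Tikhonov solutions are classically used to reduce the bias \cite{HPR}. The combination in Step 1 reduces the variance instead. It damps high frequencies as an iterated Laplacian would \cite{ZB}, although each $f_j$ involves only the first-order penalty.
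\end{remark}

\end{document}
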